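# Minimax Exploitability of Random-Feature Nash Q-Learning When the Training Randomness Is Hidden

Claude

*Autonomous unpublished manuscript*

## Abstract

Exploitability is usually measured against a best response to the trained policy, so the opponent in effect sees the learner's random features and samples. This paper asks what can be guaranteed when the opponent knows the game and the algorithm but not this draw. We study episodic two-player zero-sum Markov games under a kernel source condition of order $q+\frac12$ and a margin condition with exponent $\alpha\ge0$ that allows mixed equilibria. With $n$ samples, the usual (*ex-post*) exploitability has minimax rate $n^{-q/(2q+1)}$. We prove that with a hidden draw, the (*ex-ante*) exploitability has minimax rate $n^{-q}+n^{-q(1+\alpha)/(2q+1)}$, which can be much faster than $n^{-1/2}$. We also determine the whole tradeoff: if ex-post exploitability must stay below $\Delta$, the first term becomes $(n\Delta^2)^{-q}$. All rates are tight up to logarithmic factors. They are attained, without knowledge of $\alpha$, by a Nash Q-learning method that uses $n$ random Fourier features and closed-form ridge updates. On every finite game, ex-ante exploitability can be made to decay at any prescribed subexponential rate, while no learner achieves an exponential rate on all finite games.

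## 1 INTRODUCTION

Two-player zero-sum Markov games are a basic model of competitive reinforcement learning. Nash Q-learning solves them by estimating a payoff matrix at each state and playing its minimax strategy [Littman, 1994, Hu and Wellman, 2003]. For large state spaces, Chen et al. [2026a] fit these matrices by ridge regression on $D$ random Fourier features. Their exploitability bound contains a sampling term and a representation term of order $D^{-1/2}$.

Both terms largely describe random fluctuations, and fluctuations play a special role in games. A single agent whose estimates are accurate enough to rank its actions loses nothing. A mixed equilibrium, however, moves with the estimated payoffs, and the opponent profits in proportion to that movement. To collect this profit, the opponent must know in which direction the strategy moved. The standard definition grants it this knowledge, although features and samples can be kept as private as the coin used to choose an action.

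We therefore ask: *how exploitable must a learner be when its training randomness is hidden?* What matters is then the bias of the learned strategy. Using an unbiased kernel estimate does not remove this bias, because ridge inversion, the stage-game solution and the Bellman recursion are all nonlinear. Our approach is to admit as much noise at each state as its stage game tolerates, and to prevent that noise from turning into bias.

We make three contributions.

- **An ex-ante guarantee.** We give a random-feature Nash Q-learning method whose ex-ante exploitability is, up to logarithms, the optimal ex-post rate raised to the power $1+\min\{\alpha,2q\}$ (Theorem 5.1). For $q=1$ and $\alpha\ge2$, the rate improves from $n^{-1/3}$ to $n^{-1}$. No coverage condition is imposed beyond the source condition.
- **A tight tradeoff.** We prove matching lower bounds for every $q$, every $\alpha$ and every ex-post budget (Theorem 5.2). In particular, a learner that attains the rate $n^{-q}$ has worst-case exploitability of constant order, up to logarithms, once its draw is revealed.
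- **All finite games.** With no nondegeneracy assumption, $K$ episodes give ex-ante exploitability $e^{-\psi(K)}$ for any prescribed $\psi(K)=o(K)$. This cannot be improved to $e^{-cK}$ (Theorem 5.3).

## 2 RELATED WORK

**Learning zero-sum games.** The guarantees for linear models [Xie et al., 2020, Cisneros-Velarde and Koyejo, 2023] and for random features [Chen et al., 2026a] are ex post and decay no faster than $n^{-1/2}$. Maiti et al. [2023] show that identifying a mixed $\varepsilon$-equilibrium takes order $\varepsilon^{-2}$ samples even in a fixed $2\times2$ game. Chen et al. [2026b] obtain a $1/n$ rate for a KL-regularized duality gap. We treat the unregularized game.

**Hidden randomness.** We take the terms *ex ante* and *ex post* from arXiv:2612.38412. There the randomness comes from actions sampled by a language model, rather than from estimating an unknown game. The idea that sampling a decision can be easier than estimating its probability underlies Bernoulli factories and their use in mechanism design [Dughmi et al., 2017].

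**Margin conditions.** Margins give fast rates in classification [Audibert and Tsybakov, 2007] and in single-agent control [Farahmand, 2011]. Our results show that for mixed equilibria such rates fail ex post but hold ex ante, until they saturate at $n^{-q}$.

**Bias reduction.** Higher-order debiasing has been studied for smooth functionals [Chang and Kuchibhotla, 2026] and for sketched ridge regression [Liu and Schäfer, 2026]. We cancel moments with complex weights. This is related to the imaginary-noise correction of Stefanski [1989] and to complex nodes with prescribed power sums [Danchenko, 2008]. We use the device as a tool and claim no priority for it. Our ridge analysis uses the whitening technique of Rudi and Rosasco [2017]. Our tradeoff lower bound follows the approach of Derumigny and Schmidt-Hieber [2023].

**Position of this paper.** We know of no earlier minimax rates for the ex-ante exploitability of a policy learned from payoff data, nor for its tradeoff with ex-post exploitability.

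## 3 PRELIMINARIES

**Setting.** The state space $\mathcal S\subset\mathbb R^d$ is compact and the joint action set $\mathcal A=\mathcal A^1\times\mathcal A^2$ is finite. The horizon is $H$ and the discount factor is $\gamma\in(0,1]$. Rewards lie in $[0,1]$ and have means $r_h(s,a)$. Transitions are $P_h(\cdot\mid s,a)$, and we write the initial distribution as $P_0(\cdot\mid s,a)$. With $\mathrm{Val}$ denoting the value of a matrix game, put
$$T_hV=r_h+\gamma P_hV,\qquad Q_h^\star=T_hV_{h+1}^\star,\qquad V_h^\star(s)=\mathrm{Val}(Q_h^\star(s)),\qquad V_{H+1}^\star=0 .$$

A learner outputs a random Markov policy $\widehat\pi$ for player 1. Let $V^{\pi,\nu}$ be the expected return and $V^\star$ the value of the game. Define
$$\mathrm{Ex}_{\rm post}=V^\star-\mathbb E\inf_\nu V^{\widehat\pi,\nu},\qquad \mathrm{Ex}_{\rm ante}=V^\star-\inf_\nu\mathbb E\,V^{\widehat\pi,\nu}.$$
The expectation is over training, and $\nu$ ranges over history-dependent policies. Player 2 is treated symmetrically.

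**Data and features.** A *sample* at step $h$ consists, for each $a\in\mathcal A$, of an independent transition $(s,r,s')$ with $s\sim\rho_h$. The reference measures $\rho_h$ are arbitrary and unknown.

Let $k(s,s')=\mathbb E\cos(\omega^\top(s-s'))$ with $\Omega:=\mathrm{diam}(\mathcal S)\,\mathbb E\|\omega\|<\infty$. This includes the Gaussian kernel. Its random Fourier features [Rahimi and Recht, 2007] are
$$\varphi_i(s)=\sqrt2\cos(\omega_i^\top s+\vartheta_i),\qquad \phi=D^{-1/2}(\varphi_1,\dots,\varphi_D)^\top,$$
with independent uniform phases $\vartheta_i$. Let $\mathcal H$ be the complexified RKHS, $k_s=k(s,\cdot)$, and $L_hf=\int k_sf(s)\,d\rho_h(s)$. Set $\|f\|_{h,q}=\inf\{\|g\|_{\mathcal H}:f=L_h^qg\text{ on }\mathcal S\}$.

**Assumption 3.1 (Source condition).** *For some $q>0$ and $R\ge1$, all $h,a$ satisfy $\|r_h(\cdot,a)\|_{h,q}\le R$. For $1\le h<H$ and every bounded measurable $V:\mathcal S\to\mathbb C$, also $\|P_hV(\cdot,a)\|_{h,q}\le R\|V\|_\infty$.*

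This is the source condition of Chen et al. [2026a] with exponent $q+\frac12$, imposed on all Bellman targets rather than only the equilibrium ones. With the Gaussian kernel it holds for every $q$ when $\mathcal S$ is finite and $\rho_h$ has full support. It also holds on a sphere with uniform $\rho_h$ when rewards and transition probabilities are polynomials of bounded degree in $s$.

**Stability radius of a stage game.** A *basis* is a pair $B=(I^1,I^2)$ of row and column sets of equal size. For a complex matrix $N$, let
$$G_B(N)=\begin{pmatrix}N_{I^1I^2}&-\mathbf 1\\-\mathbf 1^\top&0\end{pmatrix}.$$
If $G_B(N)$ is invertible, there are unique vectors $\mu_B(N),\nu_B(N)$, supported on $I^1,I^2$ and summing to one, and a unique number $v_B(N)$ such that $\mu_B^\top N=v_B$ on $I^2$ and $N\nu_B=v_B$ on $I^1$.

For a real matrix $M$, call $B$ *strict* if $G_B(M)$ is invertible and the following numbers are positive:
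$$\mu_i\ (i\in I^1),\qquad \nu_b\ (b\in I^2),\qquad v-(M\nu)_i\ (i\notin I^1),\qquad(\mu^\top M)_b-v\ (b\notin I^2).$$
A strict basis gives the unique equilibrium of $M$. Let $g\le1$ be the least of these numbers, and let $\chi\ge1$ be the sum of the moduli of the entries of $G_B(M)^{-1}$. Put $\varrho(M)=g/\chi$, and $\varrho(M)=0$ if no basis is strict. Write $\varrho_h(s)=\varrho(Q_h^\star(s))$.

**Assumption 3.2 (Margin).** *For all $0\le h<H$, all $s,a$ and all $x>0$, we have $P_h(\varrho_{h+1}(s')\le x\mid s,a)\le C_0x^\alpha$.*

Every game satisfies this with $\alpha=0$ and $C_0=1$. Equilibrium supports may vary with the state.

Unless stated otherwise, $C$ and $c$ are positive constants depending only on $q$.

## 4 ALGORITHM

**Parameters.** Let $m=\min\{n,D\}$, $t=\lceil q\rceil$ and $\iota=\log(3nDH|\mathcal A|(1+\Omega))$. For a sufficiently large constant $C_\star=C_\star(q)$, put
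$$\lambda_0=(d\iota^2/m)^{1/(2q+1)},\qquad\delta=C_\star HR\lambda_0^q .$$
We assume that $m$ is large enough that $\delta\le1$. Fix an ex-post budget $\Delta\in[\delta,1]$ and let $J=\lfloor\log_2(\Delta/\delta)\rfloor$. *Level* $j\in\{0,\dots,J\}$ has ridge parameter, noise scale and bias scale
$$\lambda_j=4^{-j}\lambda_0,\qquad\delta_j=2^j\delta,\qquad\beta_j=4^{-qj}\delta .$$

**Regression.** For each $N\ge1$, define complex weights $c_1^{(N)},\dots,c_N^{(N)}$ by
$$\prod_{i=1}^N\bigl(1+c_i^{(N)}z\bigr)=\sum_{l=0}^N\frac{z^l}{l!}.$$
Let $\Gamma=\mathrm{diag}\bigl(1/(Dc_i^{(D)})\bigr)$. A *batch* consists of $n$ fresh samples and $D$ fresh features. Given a function $V$ and an action $a$, form the targets $y_i=r_i+\gamma V(s_i')$ and set
$$\widehat f_\lambda(s)=\phi(s)^\top\Bigl(\sum_ic_i^{(n)}\phi(s_i)\phi(s_i)^\top+\lambda\Gamma\Bigr)^{-1}\sum_ic_i^{(n)}\phi(s_i)y_i,$$
$$\mathrm{Reg}_h^j(V)(s,a)=\sum_{l=1}^t(-1)^{l-1}\binom tl\widehat f_{l\lambda_j}(s).$$
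With uniform weights, $\widehat f_\lambda$ would be ordinary random-feature ridge regression. The combination over $l$ is Richardson extrapolation in $\lambda$.

**Algorithm 1.** All values at step $H+1$ are zero.

1. *Pilot.* For $h=H,\dots,1$, take a new batch. Let $Q_h^0$ be $\mathrm{Re}\,\mathrm{Reg}_h^0(V_{h+1}^0)$ clipped to $[0,H]$, and let $V_h^0=\mathrm{Val}(Q_h^0)$.
2. *Levels.* Let $j_h(s)$ be the largest $j\in\{1,\dots,J\}$ with $\varrho(Q_h^0(s))\ge128H^2\delta_j$, and let $B_h(s)$ be the strict basis of $Q_h^0(s)$. If there is no such $j$, set $j_h(s)=0$.
3. *Backward pass.* For $h=H,\dots,1$, take a new batch. For $j=1,\dots,J$, set $Q_h^j=\mathrm{Reg}_h^j(V_{h+1}^j)$ and
$$V_h^j(s)=\begin{cases}v_{B_h(s)}\bigl(Q_h^{\min\{j,\,j_h(s)\}}(s)\bigr),&j_h(s)\ge1,\\ V_h^0(s),&j_h(s)=0.\end{cases}$$
4. *Play.* Run Step 3 independently $H$ times with the same pilot, and use run $h$ at step $h$. If $j_h(s)\ge1$, play $\widehat\pi_h(s)=\mathrm{Re}\,\mu_{B_h(s)}\bigl(Q_h^{j_h(s)}(s)\bigr)$. Otherwise play a minimax strategy of $Q_h^0(s)$.

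If a linear system is singular, or a value $V_h^j(s)$ exceeds $2H$ in modulus, its result is replaced by zero. If $\widehat\pi_h(s)$ is not a probability vector, it is replaced by the uniform one. Stage games are solved only at sampled or visited states. The method uses at most $2H^2|\mathcal A|n$ transitions.

## 5 MAIN RESULTS

We analyze one regression, then one stage game, and then the recursion. Full proofs are in the appendices.

### 5.1 CANCELLING NOISE

**Lemma 5.1 (Weights).** *The weights $c_i=c_i^{(N)}$ sum to one and satisfy $1/N\le|c_i|\le4/N$. Let $\xi_1,\dots,\xi_N$ be bounded, centered and i.i.d. in a separable complex Banach space. Then $\mathbb E\,p(\sum_ic_i\xi_i)=0$ for every continuous homogeneous polynomial $p$ of degree $1,\dots,N$.*

Let $\mathcal U$ be an open set containing $y$. We say that a random element $Y$ *represents $y$ on $\mathcal U$ with error $\eta$* if
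$$|\mathbb EF(Y)-F(y)|\le\eta$$
for every Borel function $F$ that is bounded by one everywhere and holomorphic on $\mathcal U$. Taking $F=\mathbf 1_{\mathcal U^c}$ shows that $\Pr(Y\notin\mathcal U)\le\eta$.

**Lemma 5.2 (Disc criterion).** *Let $\|Z\|\le1$, and suppose $\mathbb E\,p(Z)=0$ for all continuous homogeneous polynomials of degree $1,\dots,\ell$. Let $\theta\le\frac12$, and let $\Psi$ map $\{\|z\|<\theta\}$ holomorphically into $\mathcal U$. Suppose that, outside an event of probability at most $(\theta/2)^\ell$, the map $\tau\mapsto\Psi(\tau Z)$ continues to a holomorphic map from $\{|\tau|<2\}$ into $\mathcal U$ whose value at $\tau=1$ is $Y$. Then $Y$ represents $\Psi(0)$ on $\mathcal U$ with error $4\cdot2^{-\ell}$.*

The criterion needs sharp estimates only along one random complex line. See Appendix A.

### 5.2 RANDOM-FEATURE REGRESSION

Equip tuples $\mathbf Q=(Q^j)_j$ of continuous complex functions on $\mathcal S\times\mathcal A$ with the norm $\max_j\|Q^j\|_\infty/\delta_j$. From now on let $\eta=m^{-q-1}$.

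**Lemma 5.3 (One regression step).** *Under Assumption 3.1 there are deterministic continuous affine maps $T_h^j$ with the following properties. For fixed $V^0,\dots,V^J$ bounded by $2H$ (and zero if $h=H$), we have $\|T_h^jV^j-T_hV^j\|_\infty\le\beta_j$. Moreover, $(\mathrm{Reg}_h^j(V^j))_j$ represents $(T_h^jV^j)_j$ with error $\eta$ on the open unit ball around it.*

Thus level $j$ fluctuates by $\delta_j$, but on average a holomorphic function of it is affected only by the bias $\beta_j$. See Appendix B.

### 5.3 STAGE GAMES WITH COMPLEX PAYOFFS

**Lemma 5.4 (Stability).** *Let $M$ have entries in $[0,H]$ and a strict basis $B$. Let $N$ be complex, with $\varepsilon:=\|N-M\|_\infty\le\varrho(M)/(8H)$. Then $G_B(N)$ is invertible, and:*

1. *$|v_B(N)-\mathrm{Val}(M)|\le(1+1/H)\varepsilon$.*
2. *$\mathrm{Re}\,\mu_B(N)$ is a probability vector. The loss $\mathrm{Val}(M)-(\mu_B(N)^\top M)_b$ has modulus at most $4\varepsilon$ for $b\in I^2$, and nonpositive real part for $b\notin I^2$.*
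3. *If $N$ is real, then $B$ is strict for $N$ and $\varrho(N)\ge\varrho(M)/4$.*

The factor $1+1/H$ prevents exponential growth over the horizon. See Appendix C.1.

### 5.4 PROPAGATION THROUGH THE RECURSION

Call the pilot *good* if $\|Q_h^0-Q_h^\star\|_\infty\le2(H-h+1)\delta$ for all $h$. Set $a_{H+1}=0$ and $a_h=1+(1+1/H)a_{h+1}$, so that $H-h+1\le a_h<2H$. Let $\mathbf Q_h=(Q_h^j)_{j=1}^J$, and let $\mathcal U_h$ be the open ball of radius $2a_h$ around $(Q_h^\star,\dots,Q_h^\star)$. Let $\overline{\mathbf Q}_h$ be the result of Step 3 with $T_h^j$ in place of $\mathrm{Reg}_h^j$, and put $\overline Q_h^0=Q_h^0$.

**Lemma 5.5 (Propagation).** *Conditionally on a good pilot, $\mathbf Q_h$ represents $\overline{\mathbf Q}_h$ on $\mathcal U_h$ with error $H\eta$. Moreover, for $0\le j\le J$,*
$$\|\overline Q_h^j-Q_h^\star\|_\infty\le4H\beta_j+8H^2\Theta,\qquad\Theta:=\sup_{0\le l<H,\,s,\,a}\mathbb E_{s'\sim P_l(\cdot\mid s,a)}\,\beta_{j_{l+1}(s')}.$$

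Ill-conditioned states therefore contribute only in proportion to the probability of entering them. See Appendix C.2.

### 5.5 EXPLOITABILITY BOUNDS

**Theorem 5.1 (Upper bound).** *Under Assumption 3.1, Algorithm 1 satisfies $\mathrm{Ex}_{\rm post}\le CH^2\Delta$ and*
$$\mathrm{Ex}_{\rm ante}\le CH^3\delta\left[\Bigl(\frac\delta\Delta\Bigr)^{2q}+\sup_{0\le h<H,\,s,\,a}\mathbb E_{s'\sim P_h(\cdot\mid s,a)}\min\Bigl\{1,\Bigl(\frac{H^2\delta}{\varrho_{h+1}(s')}\Bigr)^{2q}\Bigr\}\right].$$
*If Assumption 3.2 also holds, then for fixed $H,R,d,q,\alpha,C_0$, and up to powers of $\iota$,*
$$\mathrm{Ex}_{\rm ante}=\widetilde O\Bigl((m\Delta^2)^{-q}+m^{-q(1+\alpha)/(2q+1)}\Bigr).$$

The proof is in Appendix C.3. Take $D=n$ and $\Delta=1$. The bound is then $o(D^{-1/2})$ whenever $q>\frac12$ and $2q\alpha>1$.

**Theorem 5.2 (Lower bound).** *Fix $q>0$ and $\alpha\ge0$. There is a class of games with $H=1$, three states, at most two actions per player and a Gaussian kernel that satisfies Assumptions 3.1 and 3.2 with fixed $R,C_0$ and has the following property. For any learner using $n$ samples, let $\mathsf p$ and $\mathsf a$ be its worst-case ex-post and ex-ante exploitability over the class. Then, for some $c=c(q,\alpha)>0$ and all large $n$,*
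$$\mathsf p\ge cn^{-q/(2q+1)},\qquad\mathsf a\ge c\bigl(n\min\{1,\mathsf p^2\log^2n\}\bigr)^{-q}+cn^{-q(1+\alpha)/(2q+1)}.$$

The proof is in Appendix D. With $D=n$, Theorem 5.1 is thus optimal up to logarithms along the entire tradeoff. The bound on $\mathsf p$ comes from games whose stability radius is bounded below, so no margin condition improves the ex-post rate.

### 5.6 FINITE GAMES

Degenerate stage games violate the margin condition for every $\alpha>0$. In a finite game they can nevertheless be handled.

**Theorem 5.3.** *(a) For every positive $\psi(K)=o(K)$ there is a learner that uses $K$ episodes of uniformly random self-play and has the following property. On every finite zero-sum Markov game, $\mathrm{Ex}_{\rm ante}\le e^{-\psi(K)}$ for all $K$ above a game-dependent threshold.*

*(b) No learner achieves $\mathrm{Ex}_{\rm ante}\le Ce^{-cK}$ on all $2\times2$ games with $H=1$, even if $C$ and $c$ may depend on the game.*

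The proof is in Appendix E.

## 6 CONCLUSION

Hiding the features and samples changes the minimax rate at which Nash Q-learning becomes unexploitable. We determined this rate and the ex-post exploitability that must be accepted in return.

Three limitations remain. Optimality is proved in $n$, not in $D$ or $H$. The kernel results use independent batches from fixed reference measures, rather than optimistic exploration. Finally, the ex-ante guarantee covers one episode. It extends to an opponent who adapts between episodes if each episode uses fresh batches, but reusing a trained policy gradually reveals it.

---

# Supplementary Material

## A PROOFS OF LEMMAS 5.1 AND 5.2

*Proof of Lemma 5.1.* Let $E_N(z)=\sum_{l\le N}z^l/l!$. Since $\log E_N(z)=z+O(z^{N+1})$, the power sums $S_l=\sum_ic_i^l$ satisfy $S_1=1$ and $S_2=\dots=S_N=0$.

The zeros of $E_N$ are the numbers $-1/c_i$. By the Eneström–Kakeya theorem, their moduli are at most the largest ratio of consecutive coefficients, which is $N$. Integrating $(e^{-z}E_N)'=-e^{-z}z^N/N!$ shows that every zero satisfies $1\le e^{|z|}|z|^{N+1}/(N+1)!$. For $|z|\le N/4$ the right side is at most $(e^{5/4}/4)^N<1$. Hence $1/N\le|c_i|\le4/N$.

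Let $p$ have degree $l\le N$ and symmetric multilinear form $\check p$. As a function of free variables $c_1,\dots,c_N$, the expectation $\mathbb E\,p(\sum_ic_i\xi_i)$ is a symmetric homogeneous polynomial of degree $l$. It is therefore a linear combination of products of power sums of total degree $l$. Among these products, only $S_1^l$ contains the monomial $c_1\cdots c_l$. That monomial has coefficient $l!\,\mathbb E\,\check p(\xi_1,\dots,\xi_l)=0$, so $S_1^l$ does not occur. Every other product vanishes at our weights. □

*Proof of Lemma 5.2.* Fix a test function $F$ and expand $F\circ\Psi=\sum_lp_l$ into homogeneous polynomials. Then $\mathbb E\sum_{l<\ell}p_l(Z)=F(\Psi(0))$.

Cauchy's estimate always gives $|p_l(Z)|\le\theta^{-l}$. Hence $|F(Y)-\sum_{l<\ell}p_l(Z)|\le2\theta^{-\ell}$.

Outside the exceptional event, the numbers $p_l(Z)$ are the Taylor coefficients of a function that is bounded by one on $|\tau|<2$ and equals $F(Y)$ at $\tau=1$. There $|p_l(Z)|\le2^{-l}$, and the same difference is at most $2\cdot2^{-\ell}$. Taking expectations proves the lemma. □

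## B PROOF OF LEMMA 5.3

### B.1 Setup and bias

Divide all targets by $3HR$. Fix a level $j$, an action $a$ and a ridge parameter $\lambda=l\lambda_j$ with $1\le l\le t$. Drop the index $h$. The targets then satisfy $|y|\le1$. The regression function $f$ satisfies $\|f\|_{h,q}\le1$, and hence $\|f\|_\infty\le\|f\|_{\mathcal H}\le1$.

Put $\kappa=\sqrt{d\iota^2/(\lambda m)}$. Since $\delta_j\le1$ and $C_\star$ is large,
$$\kappa\le\frac{\delta_j}{C_\star HR}\le\frac1{C_\star},\qquad\frac1m\le\lambda\le1,\qquad\lambda\kappa\ge\frac1m.\tag{B.1}$$

Let $f_\lambda=L(L+\lambda)^{-1}f$. Define $T^j$ by combining the functions $f_{l\lambda_j}$ as in $\mathrm{Reg}^j$. Partial fractions give, for $x\ge0$,
$$1-\sum_{l=1}^t(-1)^{l-1}\binom tl\frac x{x+l\lambda_j}=\prod_{l=1}^t\frac{l\lambda_j}{x+l\lambda_j}.$$
Because $t\ge q$, the right side multiplied by $x^q$ is at most $(t\lambda_j)^q$. On the original scale, the bias is therefore at most $3HR(t\lambda_j)^q\le\beta_j$.

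### B.2 Concentration tools

We use Bernstein's inequality in two forms. Let $X_i$ be independent and centered with $\|X_i\|\le u$, and let $x\ge1$. Then $\|\sum_iX_i\|\le C(\sigma\sqrt x+ux)$ holds:

- with probability at least $1-2e^{-x}$, for Hilbert-space vectors with $\sum_i\mathbb E\|X_i\|^2\le\sigma^2$ [Pinelis, 1994];
- with probability at least $1-Cr_0e^{-x}$, for self-adjoint Hilbert–Schmidt operators in operator norm, if $\sum_i\mathbb EX_i^2$ has norm at most $\sigma^2$ and trace at most $r_0\sigma^2$ with $r_0\ge1$ [Tropp, 2015, Minsker, 2017].

Call an event *likely* if it fails with probability at most $\exp(-C_1\iota^2)$. Here $C_1$ is a large constant chosen before $C_\star$. The constants below may depend on $C_1$ but not on $C_\star$. By (B.1), any quantity $C\kappa$ can therefore be assumed small.

Let $\xi_1,\dots,\xi_N$, with $N\ge m$, be i.i.d. in a real Hilbert space, with $\|\xi_i\|^2\le2/\lambda$ and $\mathbb E\,\xi_i\otimes\xi_i\preceq I$. If $|c_i|\le4/N$, it is likely that
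$$\Bigl\|\sum_ic_i(\xi_i\otimes\xi_i-\mathbb E\,\xi_i\otimes\xi_i)\Bigr\|\le C\kappa.\tag{B.2}$$
To see this, treat the real and imaginary parts of the $c_i$ separately, with $u=8/(\lambda N)$, $\sigma^2=32/(\lambda N)$ and $r_0=2/\lambda\le2m$.

By Markov's inequality, it is likely that $\mathrm{diam}(\mathcal S)\max_i\|\omega_i\|\le e^{C\iota^2}$. On this event, each function of $s$ bounded below has Lipschitz constant at most $e^{C\iota^2}/\mathrm{diam}(\mathcal S)$. It then suffices to bound it on a deterministic net of log-cardinality $Cd\iota^2$, at an additive cost of $1/m\le\kappa$.

### B.3 The feature draw

Regard $L$ as an operator on $L^2(\rho)$, with the bilinear pairing $\langle f,g\rangle=\int fg\,d\rho$. Put $W=(L+\lambda)^{-1/2}$. Then $\|Wg\|_{L^2}\le\|g\|_{\mathcal H}$ for all $g\in\mathcal H$.

Identify a continuous complex kernel $z$ with its integral operator, and write $z_s=z(s,\cdot)$. Define
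$$\Psi_1(z)(s)=\bigl\langle W(k_s+z_s),\,(I+WzW)^{-1}Wf\bigr\rangle,\qquad[z]=\max\Bigl\{\|WzW\|,\ \sup_s\|Wz_s\|_{L^2}\Bigr\}.$$
This is population ridge regression with kernel $k+z$, and $\Psi_1(0)=f_\lambda$. Since $\|Wk_s\|,\|Wf\|\le1$, the Neumann series shows that $\Psi_1$ is holomorphic on $\{[z]<1/2\}$, where
$$\|\Psi_1(z)-f_\lambda\|_\infty\le4[z]\le4\|z\|_\infty/\lambda.\tag{B.3}$$

Let $Z=\sum_ic_i^{(D)}(\varphi_i\otimes\varphi_i-k)$, so that $\|Z\|_\infty\le12$. Apply (B.2) to $\xi_i=W\varphi_i$. Apply the vector inequality, over the net, to $WZ_s$, whose summands have norm at most $C/(D\sqrt\lambda)$. It follows that $[Z]\le C\kappa$ is likely, and then
$$\sup_{|\tau|\le2}\|\Psi_1(\tau Z)-f_\lambda\|_\infty\le C\kappa.\tag{B.4}$$

Let $S:\mathbb C^D\to L^2(\rho)$ be the map $Sw=\phi^\top w$. By (B.2) with uniform weights, $\|WS\|^2\le2$ is also likely. Call the features *good* if these two bounds and the frequency bound of Section B.2 hold.

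### B.4 The samples

Condition on good features. Put $\Sigma=S^\top S$, $A=\Sigma+\lambda\Gamma$ and $U=(\Sigma+\lambda)^{-1/2}$. Note that $S\Gamma^{-1}S^\top=L+Z$, $\|\Gamma\|\le1$ and $\|\Gamma^{-1}\|\le4$.

*The population system.* Woodbury's identity gives
$$\lambda A^{-1}=\Gamma^{-1}-\Gamma^{-1}S^\top W(I+WZW)^{-1}WS\Gamma^{-1},$$
so $\|A^{-1}\|\le68/\lambda$. With $\Xi=\lambda(I-\Gamma)$, we also have $A^{-1}=U^2+U^2\Xi U^2+U^2\Xi A^{-1}\Xi U^2$. Therefore
$$\|U^{-1}A^{-1}U^{-1}\|\le1+2+4\cdot68 .$$

Let $w=A^{-1}S^\top f$ and $\widetilde f=\phi^\top w$. The identity $A\Gamma^{-1}S^\top=S^\top(L+Z+\lambda)$ shows that $\widetilde f=\Psi_1(Z)$. It also shows that $f-\widetilde f=\lambda W(I+WZW)^{-1}Wf$ in $L^2(\rho)$. Thus
$$\|\widetilde f\|_\infty\le3,\qquad\|f-\widetilde f\|_{L^2}\le2\sqrt\lambda.\tag{B.5}$$

*The empirical system.* With $c_i=c_i^{(n)}$, define the centered weighted sums
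$$E=\sum_ic_i\phi(s_i)\phi(s_i)^\top-\Sigma,\qquad\zeta=\sum_ic_i\phi(s_i)\bigl(y_i-\widetilde f(s_i)\bigr)-S^\top(f-\widetilde f).$$
Both are bounded by absolute constants. The normal equations give
$$\widehat f_\lambda=\Psi_2(E,\zeta):=\widetilde f+\phi^\top(A+E)^{-1}\zeta .$$
On arguments of norm less than $c\lambda\kappa$, the map $\Psi_2$ is holomorphic and stays within $\kappa$ of $\widetilde f$.

Apply (B.2) to $\xi_i=U\phi(s_i)$. It is likely that $\|UEU\|\le C\kappa$ and $\|n^{-1}\sum_i\xi_i\xi_i^\top\|\le2$. Then $X(\tau)=U^{-1}(A+\tau E)^{-1}U^{-1}$ is holomorphic and bounded by $C$ on $|\tau|\le3$, and
$$\Psi_2(\tau E,\tau\zeta)(s)-\widetilde f(s)=\tau\,(U\phi(s))^\top X(\tau)\,U\zeta .$$
Write $\zeta=\zeta_1+\zeta_2$, where $\zeta_2=\sum_ic_i\phi(s_i)(y_i-f(s_i))$.

*The design term.* The vector $U\zeta_1$ is a centered weighted sum of the vectors $\xi_i\,(f-\widetilde f)(s_i)$. By (B.5), these have norm at most $C/\sqrt\lambda$ and second moment at most $8$. It is thus likely that
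$$\|U\zeta_1\|\le C\Bigl(\frac\iota{\sqrt n}+\frac{\iota^2}{n\sqrt\lambda}\Bigr)\le C\kappa\sqrt\lambda .$$
Since $\|U\phi(s)\|\le\sqrt{2/\lambda}$, this term contributes at most $C\kappa$.

*The noise term.* Condition also on the states $s_i$. The contribution of $\zeta_2$ is then a linear combination of the independent, centered, bounded variables $y_i-f(s_i)$. The squared moduli of its coefficients sum to
$$|\tau|^2\sum_i|c_i|^2\,\bigl|(U\phi(s))^\top X(\tau)\xi_i\bigr|^2\le\frac C{\lambda n}.$$
The contribution is $Cm$-Lipschitz in $\tau$ on $|\tau|\le2$. Hoeffding's inequality over a net of pairs $(s,\tau)$ bounds it by $C\kappa$. Altogether, it is likely that
$$\sup_{|\tau|\le2}\|\Psi_2(\tau E,\tau\zeta)-\widetilde f\|_\infty\le C\kappa.\tag{B.6}$$

### B.5 Combining the two steps

Take a union bound over the at most $e^{C\iota}$ triples $(j,l,a)$. Form the Richardson combinations and restore the scale. By (B.1), the deviations in (B.4) and (B.6) are then below $1/2$ in the tuple norm. The same holds for $\Psi_1$ and $\Psi_2$ on deterministic balls of radius $c/m$.

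Let $\ell=\lceil(q+1)\log_2m\rceil+4$. By (B.1), $\ell\le m$. Rescale $Z$ and the collection of pairs $(E,\zeta)$ by a constant so that their norms are at most one, and take $\theta=c/m$. For large $C_1$, all exceptional probabilities are at most $(\theta/2)^\ell$.

Lemmas 5.1 and 5.2 now apply twice, on balls of radius $1/2$. The tuple formed from $\widetilde f$ represents $(T^jV^j)_j$. Given good features, the tuple formed from $\widehat f_\lambda$ represents the one formed from $\widetilde f$, and its ball lies inside the unit ball around $(T^jV^j)_j$. Bad features cost at most $2\cdot2^{-\ell}$. The total error is at most $10\cdot2^{-\ell}\le\eta$. □

## C PROOF OF THE EXPLOITABILITY GUARANTEE

### C.1 Proof of Lemma 5.4

Let $(\mu^\star,\nu^\star,v^\star)$ be the solution at $M$. We have $\chi\varepsilon\le g/(8H)\le1/8$. By the Neumann series, $G_B(N)$ is invertible and the moduli of the entries of its inverse sum to at most $2\chi$. Subtracting the linear systems at $N$ and $M$ gives
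$$\|\mu_B(N)-\mu^\star\|_1,\ \|\nu_B(N)-\nu^\star\|_1\le2\chi\varepsilon\le g/(4H).\tag{C.1}$$
The equalizing equations give
$$v_B(N)-v^\star=\mu_B(N)^\top(N-M)\nu^\star.\tag{C.2}$$
Since $\|\mu_B(N)\|_1\le1+1/H$, part 1 follows.

By (C.1), $\mathrm{Re}\,\mu_B(N)$ is positive on $I^1$, and it sums to one. For $b\in I^2$, the loss equals $v^\star-v_B(N)+(\mu_B(N)^\top(N-M))_b$, which has modulus at most $4\varepsilon$. For $b\notin I^2$, the loss is at most $-g$ at $N=M$ and moves by at most $g/4$. This proves part 2.

For real $N$, both solutions are probability vectors. Each support probability and each slack then moves by at most $g/4+2\varepsilon\le g/2$. Hence $\varrho(N)\ge(g/2)/(2\chi)$. □

### C.2 Proof of Lemma 5.5

Suppose $j_h(s)\ge1$. Apply Lemma 5.4(3) at the pilot matrix $Q_h^0(s)$. It shows that $B_h(s)$ is strict for $Q_h^\star(s)$ and that $\varrho_h(s)\ge32H^2\delta_{j_h(s)}$. Thus Lemma 5.4 applies with $M=Q_h^\star(s)$ and $N=Q^i(s)$ whenever $\mathbf Q\in\mathcal U_h$ and $1\le i\le j_h(s)$.

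For $\mathbf Q\in\mathcal U_{h+1}$, let $V^j[\mathbf Q]$ be the value formed from it in Step 3, and put $\Phi_h(\mathbf Q)=(T_h^jV^j[\mathbf Q])_j$. Lemma 5.4(1) and the goodness of the pilot give
$$|V^j[\mathbf Q](s)-V_{h+1}^\star(s)|\le2(a_h-1)\,\delta_{\min\{j,\,j_{h+1}(s)\}}.$$
No truncation at $2H$ occurs, because $\delta_{j_{h+1}(s)}\le1/(128H^2)$ when $j_{h+1}(s)\ge1$, and pilot values lie in $[0,H]$.

The map $\mathbf Q\mapsto V^j[\mathbf Q]$ is bounded and is holomorphic at each fixed $s$, so it is holomorphic in supremum norm. Hence $\Phi_h$ is holomorphic. Since $\beta_j\le\delta_j$, the point $\Phi_h(\mathbf Q)$ lies within $2a_h-1$ of the center of $\mathcal U_h$. The open unit ball around it is therefore contained in $\mathcal U_h$.

*Representation.* We show by backward induction that the error at step $h$ is at most $(H-h+1)\eta$. For $h=H$ this is Lemma 5.3. For $h<H$, let $F$ be a test function for $\mathcal U_h$. Define
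$$F'(\mathbf Q)=\begin{cases}F(\Phi_h(\mathbf Q)),&\mathbf Q\in\mathcal U_{h+1},\\ \mathbb E[F(\mathbf Q_h)\mid\mathbf Q_{h+1}=\mathbf Q],&\text{otherwise.}\end{cases}$$
The batch at step $h$ is fresh, so Lemma 5.3 gives $|\mathbb EF(\mathbf Q_h)-\mathbb EF'(\mathbf Q_{h+1})|\le\eta$. The function $F'$ is a test function for $\mathcal U_{h+1}$, and $F'(\overline{\mathbf Q}_{h+1})=F(\overline{\mathbf Q}_h)$. This closes the induction.

*Bias.* We claim that $\|\overline Q_h^j-Q_h^\star\|_\infty\le2a_h\beta_j+4Ha_h\Theta$. For $j=0$ this follows from the goodness of the pilot. For $j\ge1$, use backward induction, Lemmas 5.3 and 5.4(1), and $\beta_{\min\{j,j'\}}\le\beta_j+\beta_{j'}$. The error is at most
$$\beta_j+(1+1/H)\bigl[2a_{h+1}(\beta_j+\Theta)+4Ha_{h+1}\Theta\bigr]\le2a_h\beta_j+4Ha_h\Theta .$$
The lemma follows from $a_h<2H$. □

### C.3 Proof of Theorem 5.1

The map $\mathrm{Val}$ is 1-Lipschitz in the entrywise maximum norm. By Lemma 5.3, the pilot is therefore good with probability at least $1-H\eta$. Condition on a good pilot.

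For a Markov policy $\pi$, define $\mathrm{loss}_h^\pi(s,b)=V_h^\star(s)-(\pi_h(s)^\top Q_h^\star(s))_b$. Telescoping the Bellman equations gives, for every $\nu$,
$$V^\star-V^{\pi,\nu}=\sum_h\gamma^{h-1}\,\mathbb E^{\pi,\nu}\,\mathrm{loss}_h^\pi(s_h,b_h).\tag{C.3}$$

*Ex post.* With probability at least $1-H^2\eta$, for every $h$ the tuple $\mathbf Q_h$ of run $h$ lies in $\mathcal U_h$. By Lemma 5.4(2), the loss at a state of positive level is then at most $16H\Delta$. At a state of level zero it is at most $2\|Q_h^0-Q_h^\star\|_\infty\le4H\delta$. Including the failure events, (C.3) gives $\mathrm{Ex}_{\rm post}\le16H^2\Delta+2H^3\eta$. Finally, $H\eta\le\delta\le\Delta$.

*Ex ante.* Given the pilot, the policies $\widehat\pi_1,\dots,\widehat\pi_H$ are independent, and the law of a trajectory is linear in each of them. Thus $\mathbb EV^{\widehat\pi,\nu}=V^{\overline\pi,\nu}$, where $\overline\pi_h=\mathbb E\widehat\pi_h$.

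Fix $(h,s,b)$ with $j=j_h(s)\ge1$, and write $B=B_h(s)$. On $\mathcal U_h$, define
$$F(\mathbf Q)=\begin{cases}V_h^\star(s)-\bigl(\mu_B(Q^j(s))^\top Q_h^\star(s)\bigr)_b,&b\in I^2,\\0,&b\notin I^2,\end{cases}$$
and set $F=H$ outside $\mathcal U_h$. By Lemma 5.4(2), $|F|\le H$ and the realized loss is at most $\mathrm{Re}\,F(\mathbf Q_h)$. Lemma 5.5 yields
$$\mathrm{loss}_h^{\overline\pi}(s,b)\le4\|\overline Q_h^j-Q_h^\star\|_\infty+H^2\eta\le16H\beta_{j_h(s)}+32H^2\Theta+H^2\eta .$$
The same bound holds at level zero. By (C.3), every $\nu$ satisfies $V^\star-V^{\overline\pi,\nu}\le48H^3\Theta+H^3\eta$.

It remains to bound $\Theta$. If $j=j_h(s)<J$, then $\varrho(Q_h^0(s))<256H^2\delta_j$. Lemma 5.4(3) at $Q_h^\star(s)$ then forces $\varrho_h(s)<1024H^2\delta_j$. If $j=J$, then $2^{-j}<2\delta/\Delta$. In both cases,
$$\beta_{j_h(s)}\le C\delta\Bigl[(\delta/\Delta)^{2q}+\min\bigl\{1,(H^2\delta/\varrho_h(s))^{2q}\bigr\}\Bigr].$$
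A bad pilot costs at most $H^2\eta$. All terms in $\eta$ are absorbed, because $\eta\le m^{-q}\le\delta^{2q+1}$. This proves the first ex-ante bound.

Under Assumption 3.2,
$$\mathbb E\min\{1,(y/\varrho)^{2q}\}\le\int_0^1\min\{1,C_0y^\alpha u^{-\alpha/(2q)}\}\,du=\widetilde O\bigl(y^{\min\{\alpha,2q\}}\bigr).$$
Substituting $y=H^2\delta$ and $\delta=\widetilde O(m^{-q/(2q+1)})$ gives the second. □

## D PROOF OF THE LOWER BOUND

Constants in this appendix may depend on $q$ and $\alpha$.

**The kernel.** Take three states $s_1,s_2,s_3$ with pairwise Gaussian kernel value $1/2$. Let $\rho=(\frac{1-u}2,\frac{1-u}2,u)$ for small $u>0$. At $u=0$, the operator $L$ has the simple eigenvalues $\frac34,\frac14,0$. Its eigenfunctions of unit $\mathcal H$-norm take the values
$$f_1=\bigl(\tfrac{\sqrt3}2,\tfrac{\sqrt3}2,\tfrac1{\sqrt3}\bigr),\qquad f_2=\bigl(\tfrac12,-\tfrac12,0\bigr),\qquad f_3=\bigl(0,0,\sqrt{2/3}\bigr).$$
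We continue these eigenfunctions continuously in $u$. By symmetry, $f_2$ does not change. The third eigenvalue $\lambda$ takes every sufficiently small positive value, and $\|f_3\|_{L^2(\rho)}^2=\lambda$. Put $z=\lambda^q$, so that $zf_3$ has source norm one.

The class consists of the two pairs of games below, for all small $u$, with Bernoulli rewards. They satisfy Assumption 3.1 with $R=3\cdot5^q$. Within a pair, only one reward mean differs. It differs by $2zf_3$ and stays bounded away from $0$ and $1$. The laws $\mathbb P_\pm$ of the data therefore satisfy
$$\mathrm{KL}\le C\sigma^2\ \text{(in both directions)},\qquad\mathrm{TV}\le C\sigma,\qquad\text{where }\sigma^2:=nz^2\lambda .$$

**A mixed pair.** For $\theta\in[\frac12,1]$, let
$$M_\theta=\begin{pmatrix}1&0\\1/2&\theta\end{pmatrix}.$$
Playing the first row with probability $x$ guarantees $\min\{(1+x)/2,(1-x)\theta\}$. The optimum is $x^\star(\theta)=(2\theta-1)/(2\theta+1)$, and the exploitability of $x$ is at least $|x-x^\star(\theta)|/2$.

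Take reward means $f_1(s)M_{3/4}$, with $\pm zf_3(s)$ added to entry $(2,2)$, and start at $s_3$. The stability radius there is bounded below, so Assumption 3.2 holds. The two optimal probabilities satisfy $|x_+^\star-x_-^\star|\ge cz$. If $x$ denotes the learner's output, then
$$\mathbb E_\pm|x-x_\pm^\star|\le C\mathsf p,\qquad C\mathsf a\ge cz-|\mathbb E_+x-\mathbb E_-x|.\tag{D.1}$$

We make three choices of $\lambda$, with $c_1$ a small constant.

1. Take $\lambda=c_1n^{-1/(2q+1)}$, so that $\mathrm{TV}\le\frac12$. The two expected errors in (D.1) sum to at least $cz(1-\mathrm{TV})$. Hence $\mathsf p\ge cn^{-q/(2q+1)}$.

2. Take $\lambda=c_1/n$. Then $|\mathbb E_+x-\mathbb E_-x|\le\mathrm{TV}\le C\sqrt{c_1}\,z$, and (D.1) gives $\mathsf a\ge cn^{-q}$. This proves the first term of the ex-ante bound whenever $\mathsf p\log n\ge c_2$, for any fixed $c_2\in(0,1)$.

3. If $\mathsf p\log n<c_2$, take $\lambda=(n\mathsf p^2\log^2n)^{-1}$. Then $z\ge n^{-q}$. By the first choice, $\lambda$, $z\log n$ and $\sigma\sqrt{\log n}$ all tend to zero.

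   The log-likelihood ratio is a sum of $n$ independent terms of modulus at most $Cz$. Under either law, its mean and variance are $O(\sigma^2)$. By Bernstein's inequality, its modulus is at most $C(\sigma\sqrt{\log n}+z\log n)$ outside an event of probability $n^{-q-1}$. Integrating $x-x_-^\star$ against $\mathbb P_+-\mathbb P_-$ gives
$$|\mathbb E_+x-\mathbb E_-x|\le C\mathsf p\bigl(\sigma\sqrt{\log n}+z\log n\bigr)+2n^{-q-1}\le\bigl(Cc_2+o(1)\bigr)z .$$
   For small $c_2$, (D.1) yields $\mathsf a\ge c(n\mathsf p^2\log^2n)^{-q}$.

**A pair near a tie.** Give player 2 a single action. Give player 1 two actions, with means $f_1/2+f_2/8\pm zf_3$ and $f_1/2$. Start at $s_3$ with probability $z^\alpha$, and otherwise at $s_1$. The stability radius is at least $c$ at $s_1$ and at least $cz$ at $s_3$, so Assumption 3.2 holds.

Since $f_2(s_3)=0$, the two games have opposite optimal actions at $s_3$, with a gap of at least $cz$. Take $\lambda=c_1n^{-1/(2q+1)}$, so that $\mathrm{TV}\le\frac12$. In one of the games, the learner plays the wrong action at $s_3$ with probability at least $\frac14$. Hence $\mathsf a\ge cz^{1+\alpha}$, which is the remaining term. □

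## E PROOF OF THEOREM 5.3

**Part (a).** Constants may now depend on the game. At each step we consider only reachable states, and uniform play visits each of their state–action pairs with positive probability. Split the episodes into $H^2+1$ blocks of equal size, discarding any remainder. Set $\epsilon=(\max\{\psi(K),1\}/K)^{1/5}$, which tends to zero.

*Selecting bases.* Solve the empirical game of the first block to obtain $Q^0$. Hoeffding's inequality gives $\|Q^0-Q^\star\|_\infty\le\epsilon^2$, except with probability $Ce^{-cK\epsilon^4}$. Condition on this event.

At each $(h,s)$, choose a basis $B$ such that $|\det G_B(Q_h^0(s))|\ge\epsilon$ and all its support probabilities and slacks are at least $-\epsilon$. Let $I_+=\{i:\mu_B(Q_h^0(s))_i>\epsilon\}$.

A basis that is singular at $Q_h^\star(s)$ has determinant $O(\epsilon^2)$ at the pilot. The solutions of every other basis move by $O(\epsilon^2)$. For large $K$, the eligible bases are therefore exactly those that are nonsingular at $Q_h^\star(s)$ and give an equilibrium of it. Every matrix game has such a basis [Shapley and Snow, 1950]. For the same reason, $I_+$ is exactly the support of $\mu_B(Q_h^\star(s))$.

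*The policy.* Run Steps 3 and 4 of Algorithm 1 with a single level $j=1$ at all states and the bases just chosen. Use a separate block for each run and step, and make two changes.

- Replace regression, at each state–action pair, by the mean of its $N$ observed targets with weights $c_i^{(N)}$ (zero if $N=0$).
- Replace $\mu_B$ by $\mu_B^+$, its restriction to $I_+$ divided by the sum of the retained coordinates.

*Analysis.* Choose a constant $\delta_1\in(0,\frac14]$ so small that the following holds within distance $4H\delta_1$ of each $Q_h^\star(s)$, for every eligible basis. The matrix $G_B$ is invertible, $\|\mu_B\|_1\le1+1/H$, and $\mu_B^+$ is bounded and holomorphic with a probability vector as its real part. Then (C.2) gives the conclusion of Lemma 5.4(1).

Except with probability $Ce^{-cK}$, all visit counts are at least $cK$. Given the counts, the weighted means of distinct pairs are independent. By Lemma 5.1, every monomial of degree between $1$ and $cK$ in their errors has mean zero. By Hoeffding's inequality, all errors are below $\delta_1/2$, except with probability $Ce^{-cK}$. Apply Lemma 5.2 with an affine $\Psi$, a constant $\theta$ and $\ell=\lfloor c'K\rfloor$ for small $c'$. This gives the conclusion of Lemma 5.3 at level one, with $T_h^1=T_h$ and $\eta=Ce^{-cK}$.

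The representation argument of Appendix C.2 now applies with $\overline{\mathbf Q}_h=Q_h^\star$. Since $\mu_B^+(Q_h^\star(s))$ is exactly optimal, every expected local loss is at most $Ce^{-cK}$. By (C.3), $\mathrm{Ex}_{\rm ante}\le Ce^{-cK\epsilon^4}$. Finally, $K\epsilon^4/\max\{\psi(K),1\}\to\infty$.

**Part (b).** Use the games $M_\theta$ of Appendix D, with a Bernoulli reward at entry $(2,2)$ and deterministic rewards elsewhere. We may give the learner $K$ independent draws of that entry. If the claimed bound holds, then $\mathbb E_\theta x\to x^\star(\theta)>0$ for each $\theta>\frac12$.

The likelihood ratio of $\theta$ against $\frac12$ has second moment $(1+(2\theta-1)^2)^K$. By Cauchy–Schwarz and $x^2\le x$, the ex-ante exploitability at $\theta=\frac12$ satisfies
$$\tfrac12\,\mathbb E_{1/2}\,x\ \ge\ \tfrac12(\mathbb E_\theta x)^2\,e^{-(2\theta-1)^2K}.$$
Since $\theta$ can be arbitrarily close to $\frac12$, this quantity cannot decay exponentially. □
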